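# On Bisimilarity to Models of Role Axioms in Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interpretation that violates an RBox may be bisimilar to one that validates it. We ask whether this can be decided for a given finite interpretation. We answer the question for the 32 description logics of Divroodi and Nguyen, which extend $\mathcal{ALC}_{reg}$ by any combination of inverse roles, nominals, qualified number restrictions, the universal role and local reflexivity. In these logics, counting and local reflexivity are not confined to simple roles.

In the eight logics with both inverse roles and number restrictions, the problem is undecidable already for one transitivity axiom and unlabelled acyclic digraphs with three levels. This holds whether or not the model sought must be finite. More generally, in these logics a fixed inverse-free RBox gives an undecidable problem if it contains a role composition, and a polynomial one otherwise. In the other 24 logics, the problem for one transitivity axiom is polynomial. When the RBox is part of the input, the problem is polynomial in 12 logics and $\Pi^0_1$-complete in 20, while its finite version is polynomial in 8 and undecidable in 24. Finally, with inverse roles and number restrictions, the least size of a transitive interpretation bisimilar to a given finite transitive one is NP-hard to approximate within any constant factor.

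## 1 Introduction

A knowledge base in a description logic (DL) contains axioms about concepts (a TBox), assertions about individuals (an ABox) and axioms about roles (an RBox). Bisimulations describe what concepts can observe in an interpretation. They do not preserve role axioms such as transitivity.

Divroodi and Nguyen [6] defined bisimulations for the logics $\mathcal L_\Phi$, where $\mathcal L$ is $\mathcal{ALC}_{reg}$ and $\Phi$ is a set of features among $I$ (inverse roles), $O$ (nominals), $Q$ (qualified number restrictions), $U$ (the universal role) and $\mathsf{Self}$ (local reflexivity). For $\Phi\subseteq\{I,O,U\}$ they showed that a lost RBox can be restored: if an interpretation is bisimilar to some model of an RBox, then adding the edges demanded by the RBox keeps it in its bisimilarity class. They also showed by examples that this fails with $Q$ or $\mathsf{Self}$.

We study the hypothesis of that theorem. *Can one tell whether a finite interpretation is bisimilar to some model of an RBox?* We call such a model a *repair*. There are two reasons to ask.

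1. A repair exists when the violations of the RBox are invisible to the logic. For $U\in\Phi$, this means exactly that the RBox is consistent with all terminological axioms and concept assertions true in the interpretation. The problem is thus a satisfiability problem for a *complete* theory, presented by one of its finite models.
2. With $Q$ or $\mathsf{Self}$, minimization in [6] produces a QS-interpretation, that is, a quotient annotated with multiplicities and loops. Finding a repair amounts to expanding this quotient into an ordinary model of the RBox.

We know of no earlier work on this problem. The closest results concern satisfiability.

- Satisfiability under arbitrary role axioms is undecidable already in $\mathcal{ALC}$ [1]. This does not carry over to repairs, which are easy to find in that logic.
- Horrocks, Sattler and Tobies [10] proved undecidability for counting over transitive roles and their super-roles. Kazakov, Sattler and Zolin [11] needed only one transitive role and its inverse, and Zolin [16] treated the corresponding graded modal logic. See [2, 8] for the neighbouring decidable and undecidable cases. In these problems, a formula may leave open how its models are labelled, for example by tiles. We show that undecidability for one transitive role persists when the whole bisimilarity class is prescribed and is given by a finite digraph.
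- Without role axioms, degree data can be realized in polynomial time [12]. Problems that prescribe neighbourhoods up to isomorphism can be undecidable [4]. An isomorphism type, however, can say that two paths end at different vertices. Neither a bisimulation nor a role axiom says this directly about bisimilar endpoints.

Write $\mathrm{Rep}(\Phi)$ for the problem of whether a repair exists, and $\mathrm{FinRep}(\Phi)$ for its finite version. A second argument fixes the RBox, and $\mathsf{Tr}=\{r\circ r\sqsubseteq r\}$. We answer the following questions.

- For which logics is repair w.r.t. $\mathsf{Tr}$ decidable? (Theorems 3.5 and 5.4)
- With $I$ and $Q$, for which fixed inverse-free RBoxes is it decidable? (Theorem 5.5)
- For which logics is it decidable when the RBox is part of the input? (Corollary 5.8)
- With $I$ and $Q$, can transitive interpretations be minimized efficiently? (Theorem 6.2)

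| $\Phi$ contains | Logics | $\mathrm{Rep}(\Phi,\mathsf{Tr})$ and $\mathrm{FinRep}(\Phi,\mathsf{Tr})$ | $\mathrm{Rep}(\Phi)$ | $\mathrm{FinRep}(\Phi)$ |
|---|---|---|---|---|
| neither $Q$ nor $\mathsf{Self}$ | 8 | PTime | PTime | PTime |
| $\mathsf{Self}$, neither $I$ nor $Q$ | 4 | PTime | PTime | undecidable |
| $I$ and $\mathsf{Self}$, not $Q$ | 4 | PTime | $\Pi^0_1$-complete | undecidable |
| $Q$, not $I$ | 8 | PTime | $\Pi^0_1$-complete | undecidable |
| $I$ and $Q$ | 8 | undecidable | $\Pi^0_1$-complete | undecidable |

**Table 1.** The complexity of repair. The first row is essentially contained in [6].

In graph-theoretic terms, the main theorem says that one cannot decide whether the degree matrix computed by colour refinement on a digraph is also the degree matrix of a strict partial order.

The lower bounds encode word problems for groups, as Hirsch and Jackson [9] did for representability by binary relations. Equations between words are easy to enforce. The difficulty is to prevent the trivial action from being a solution. We overcome it by a parity argument on a $5\times4$ array, which is an instance of the muffin problem [5].

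Section 2 fixes notation, and Section 3 gives the algorithms. Section 4 contains the parity argument, and Section 5 the undecidability results. Section 6 applies them to the size of repairs and to minimization. Section 7 concludes.

## 2 Preliminaries

### 2.1 Role Axioms and Bisimulations

A signature is a finite set of concept names, role names and individual names. An interpretation $\mathcal I$ has a non-empty domain $\Delta^{\mathcal I}$ and interprets these names as subsets, binary relations and elements, respectively. A *digraph* is an interpretation whose only name is the role name $r$. Relations are composed from left to right, and $\rho(x)$ is the set of $\rho$-successors of $x$.

Let $\Phi\subseteq\{I,O,Q,U,\mathsf{Self}\}$. The *basic roles* are the role names and, if $I\in\Phi$, their inverses. An *RBox* in $\mathcal L_\Phi$ is a finite set of axioms of the forms $\varepsilon\sqsubseteq s$ and $R_1\circ\dots\circ R_k\sqsubseteq s$, where $s$ is a role name, $k\ge1$ and the $R_i$ are basic roles. The first form says that $s$ is reflexive. The second is an inclusion of relations, and is a *chain axiom* if $k\ge2$. An RBox is *inverse-free* if no inverse occurs in it.

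**Definition 2.1 (Bisimulation [6]).** A non-empty relation $Z\subseteq\Delta^{\mathcal I}\times\Delta^{\mathcal J}$ is an *$\mathcal L_\Phi$-bisimulation* if $Z(a^{\mathcal I},a^{\mathcal J})$ holds for all individual names $a$, and $Z(x,x')$ implies the following.

- The elements $x$ and $x'$ satisfy the same concept names.
- For each basic role $R$, every $R$-successor of either element is $Z$-related to an $R$-successor of the other. If $Q\in\Phi$, every finite set of $R$-successors can be matched in this way injectively.
- If $O\in\Phi$, then $x=a^{\mathcal I}$ iff $x'=a^{\mathcal J}$, for all individual names $a$.
- If $\mathsf{Self}\in\Phi$, then $s^{\mathcal I}(x,x)$ iff $s^{\mathcal J}(x',x')$, for all role names $s$.

If $U\in\Phi$, every element of both domains must also occur in $Z$. ■

We use three facts from [6]. Concepts of $\mathcal L_\Phi$ are invariant under $\mathcal L_\Phi$-bisimulations. Inverses and non-empty compositions of bisimulations are bisimulations. The largest auto-bisimulation of a finite interpretation is an equivalence relation, computable in polynomial time.

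**Definition 2.2 (Repair).** A *repair* of $\mathcal I$ w.r.t. an RBox $\mathcal R$ in $\mathcal L_\Phi$ is a model of $\mathcal R$ that is $\mathcal L_\Phi$-bisimilar to $\mathcal I$. Given a finite $\mathcal I$ and $\mathcal R$, the problem $\mathrm{Rep}(\Phi)$ asks whether a repair exists, and $\mathrm{FinRep}(\Phi)$ asks whether a finite one exists. In $\mathrm{Rep}(\Phi,\mathcal R)$ and $\mathrm{FinRep}(\Phi,\mathcal R)$ the RBox is fixed. ■

**Example 2.3.** Let $\mathcal R=\mathsf{Tr}$ and $\Phi=\{I,Q\}$, and take a directed triangle with a loop at each vertex. Neither its transitive closure nor its one-element quotient is a repair, but the full relation on two elements is.

For $\Phi=\{\mathsf{Self}\}$, the directed triangle without loops has the repair $(\mathbb Z,<)$ and no finite repair. For $\Phi=\{Q,\mathsf{Self}\}$ it has no repair. ■

### 2.2 Types

Fix $\Phi$ and a finite $\mathcal I$. The *types* are the classes of the largest $\mathcal L_\Phi$-auto-bisimulation of $\mathcal I$, and $\mathbb T$ is the set of types. The following data do not depend on the choice of $x$ in the type $X$.

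- For a basic role $R$, write $X\to_RY$ if $x$ has an $R$-successor in $Y$.
- If $Q\in\Phi$, let $d_R(X,Y)$ be the number of such successors.
- If $\mathsf{Self}\in\Phi$, let $S(X)$ be the set of role names with a loop at $x$.

If $O\in\Phi$, the type of a named element is a singleton and is called *nominal*. If $O\notin\Phi$, no type is nominal.

**Definition 2.4 (Typing).** A *typing* of $\mathcal J$ is a map $\tau:\Delta^{\mathcal J}\to\mathbb T$ such that:

1. $a^{\mathcal I}\in\tau(a^{\mathcal J})$, and $x\in A^{\mathcal J}$ iff $\tau(x)\subseteq A^{\mathcal I}$, for all individual names $a$ and concept names $A$;
2. for each basic role $R$, the element $x$ has an $R$-successor of type $Y$ iff $\tau(x)\to_RY$, and if $Q\in\Phi$ it has exactly $d_R(\tau(x),Y)$ of them;
3. each nominal type has exactly one preimage;
4. if $\mathsf{Self}\in\Phi$, then $s^{\mathcal J}(x,x)$ iff $s\in S(\tau(x))$;
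5. if $U\in\Phi$, then $\tau$ is onto. ■

**Lemma 2.5.** *An interpretation with a typing is bisimilar to $\mathcal I$. Conversely, every interpretation bisimilar to $\mathcal I$ has an induced subinterpretation with a typing.*

*Proof.* If $\tau$ is a typing, then $\{(x,x')\mid x\in\tau(x')\}$ is a bisimulation: match successors type by type.

Conversely, let $Z$ be a bisimulation between $\mathcal I$ and $\mathcal J$. Its range contains the named elements and is closed under successors along basic roles. Restrict $\mathcal J$ to this range, and let $\tau(x')$ be the type of any $x$ with $Z(x,x')$. This is well defined because $Z\circ Z^{-1}$ is an auto-bisimulation of $\mathcal I$. Each condition on $\tau$ follows from the corresponding condition on $Z$. In particular, the injective matchings in the two directions give the exact numbers in condition 2. ■

Role axioms pass to induced subinterpretations. We may therefore restrict attention to *typed repairs*, that is, models of $\mathcal R$ with a typing.

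Typed repairs are the models of a computable first-order sentence with one additional predicate per type. Hence $\mathrm{Rep}(\Phi)$ is in $\Pi^0_1$, and $\mathrm{FinRep}(\Phi)$ is recursively enumerable.

By the Hennessy–Milner property [6], each type is defined in $\mathcal I$ by a concept. If $U\in\Phi$, the statement that these concepts define a typing can be written as a finite set of terminological axioms and concept assertions true in $\mathcal I$. This justifies the reading of repair as consistency in Section 1.

### 2.3 Regular Relations and Groups

A relation from $X$ to $Y$ is *$(d,d')$-regular* if every element of $X$ has $d$ successors and every element of $Y$ has $d'$ predecessors.

We use a standard construction. Let $X$ and $Y$ be finite non-empty sets, enumerated from $0$. Suppose that $0\le d\le|Y|$ and that $|Y|$ divides $d|X|$. With $g=\gcd(|X|,|Y|)$, put
$$B(X,Y,d)=\{(i,j)\mid (j-i)\bmod g<dg/|Y|\}.$$
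Since $dg/|Y|$ is an integer, this relation is $(d,\,d|X|/|Y|)$-regular. It grows with $d$, and it is reflexive if $X=Y$ and $d\ge1$.

**Lemma 2.6.** *A preorder $\rho$ in which all elements have the same finite number of successors is an equivalence relation.*

*Proof.* If $y\in\rho(x)$, then $\rho(y)\subseteq\rho(x)$. The two sets have the same finite size, so they are equal, and $x\in\rho(y)$. ■

**Theorem 2.7.** *Consider inputs consisting of a finite presentation of a group $G$ and a word $w$.*

1. *(Novikov and Boone; see [13, Chapter 12].) Whether $w\ne1$ in $G$ is $\Pi^0_1$-complete.*
2. *(Slobodskoi [14]; see [3, Theorem 2.1].) Whether $w\neq1$ in some finite quotient of $G$ is undecidable.*

We assume throughout that $w$ and all relators are non-empty words.

## 3 Repairs in Polynomial Time

If $U\notin\Phi$, a typing need not be onto. Its image is a non-empty set of types that contains the types of named elements and is closed under each $\to_R$. Restricting a typed repair to the preimage of a smaller set of this kind gives another typed repair.

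It therefore suffices to try the at most $|\mathbb T|$ closed sets generated by the types of named elements and one more type. For each of them, we look for a typing onto it. The arguments below apply unchanged to such a set and to the corresponding part of $\mathcal I$. **In this section we assume that typings are onto $\mathbb T$.**

By condition 2, a walk of types can be *lifted* to a typed repair, starting at any element of its first type. We say that $\mathbb T$ *validates* $\mathcal R$ if the relations $\to_s$ do. By lifting, this is necessary for a typed repair to exist.

### 3.1 The Case without $Q$

**Proposition 3.1.** *If $\Phi\subseteq\{I,O,U\}$, then $\mathrm{Rep}(\Phi)$ and $\mathrm{FinRep}(\Phi)$ are in PTime.*

*Proof.* If $\mathbb T$ validates $\mathcal R$, then the quotient interpretation of [6], with domain $\mathbb T$, is a repair typed by the identity. ■

Let $\mathcal R$ be inverse-free. A set of role names is *$\mathcal R$-closed* if it contains the right-hand side of an axiom whenever it contains all role names on the left. In particular, it contains $s$ if $\varepsilon\sqsubseteq s$ belongs to $\mathcal R$.

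**Theorem 3.2.** *If $\mathsf{Self}\in\Phi$ and $Q\notin\Phi$, then $\mathrm{Rep}(\Phi)$ restricted to inverse-free RBoxes is in PTime.*

*Proof.* Compute the least relations $P_s\subseteq\mathbb T\times\mathbb T$, one for each role name, such that:

- $P_s(X,Y)$ holds if $X\to_sY$ and $X$ or $Y$ is nominal;
- $P_s(X_0,X_k)$ holds if $r_1\circ\dots\circ r_k\sqsubseteq s$ is an axiom, $X_0\to_{r_1}\dots\to_{r_k}X_k$, and $P_{r_i}(X_{i-1},X_i)$ holds for some $i$.

We claim that a typed repair exists iff:

- (a) $\mathbb T$ validates $\mathcal R$;
- (b) every $S(X)$ is $\mathcal R$-closed;
- (c) $P_s(X,X)$ implies $s\in S(X)$.

Conditions (a) and (b) are clearly necessary. By induction, $P_s(X,Y)$ is witnessed by a walk from $X$ to $Y$ that visits a nominal type and whose label is included in $s$ in every model of $\mathcal R$. Suppose that $X=Y$, and let $o$ be the unique element of that nominal type in a typed repair. Lift the part of the walk after the visit, starting at $o$, to reach some $x$ of type $X$. Then lift the part before the visit, starting at $x$. It must end at $o$. Together these lifts force an $s$-loop at $x$, which proves (c).

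Conversely, assume (a)–(c). Take elements $(X,i)$ of type $X$, where $i=0$ if $X$ is nominal and $i$ ranges over $\mathbb Z$ otherwise. Interpret concept and individual names according to condition 1. Put an $s$-edge from $(X,i)$ to $(Y,j)$ iff $X\to_sY$ and at least one of the following holds:
$$P_s(X,Y);\qquad i<j;\qquad (X,i)=(Y,j)\text{ and }s\in S(X).$$
All required successors and predecessors exist, and the loops are correct by (c).

Reflexivity axioms hold by (b). Consider a walk along the left-hand side of any other axiom, with right-hand side $s$. By (a), its end types are related by $\to_s$. If some step is of the first kind, they are related by $P_s$. Otherwise, either the index increases along the walk, or all steps are of the third kind and (b) applies. In each case the required edge is present. ■

### 3.2 The Case with $Q$

The next proof numbers the elements of each type, as in the quotient for $\mathcal{ALCQ}$ used in [7].

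**Proposition 3.3.** *If $Q\in\Phi\subseteq\{O,Q,U\}$, then $\mathrm{Rep}(\Phi)$ and $\mathrm{FinRep}(\Phi)$ restricted to RBoxes without reflexivity axioms are in PTime.*

*Proof.* Consider an axiom $r_1\circ\dots\circ r_k\sqsubseteq s$ and a walk $X_0\to_{r_1}\dots\to_{r_{k-1}}X_{k-1}$. Lifting the walk shows that $d_{r_k}(X_{k-1},Y)\le d_s(X_0,Y)$ is necessary for every $Y$. These inequalities can be checked in polynomial time by composing the relations $\to_{r_i}$.

Suppose that they hold. Keep the domain of $\mathcal I$ and order each type. For every role name $s$, let the $s$-successors of $x\in X$ in $Y$ be the first $d_s(X,Y)$ elements of $Y$. The inequalities make this a finite typed repair. ■

**Proposition 3.4.** *If $\{I,Q\}\subseteq\Phi$, then $\mathrm{Rep}(\Phi)$ and $\mathrm{FinRep}(\Phi)$ restricted to inverse-free RBoxes without chain axioms are in PTime.*

*Proof.* Put $d'_s(X,Y)=d_s(X,Y)-1$ if $\mathsf{Self}\in\Phi$, $X=Y$ and $s\in S(X)$. Otherwise put $d'_s(X,Y)=d_s(X,Y)$. The following conditions are necessary:

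- $d'_r\le d'_s$ pointwise for each axiom $r\sqsubseteq s$;
- $d_s(X,X)\ge1$ for each axiom $\varepsilon\sqsubseteq s$ and each $X$;
- if $\mathsf{Self}\in\Phi$, every $S(X)$ is $\mathcal R$-closed.

Suppose that they hold. Double counting gives $|X|\,d_s(X,Y)=|Y|\,d_{s^-}(Y,X)$. We can therefore replace the $s$-edges from $X$ to $Y$ by $B(X,Y,d_s(X,Y))$ without changing any degree.

We make an exception when $\mathsf{Self}\in\Phi$ and $X=Y$. In that case, join $i$ to $i+1,\dots,i+d'_s(X,X)$ modulo $|X|$, and add loops iff $s\in S(X)$. Both constructions are monotone, so the result is a finite typed repair. ■

### 3.3 Transitivity

**Theorem 3.5.** *If $\{I,Q\}\not\subseteq\Phi$, then $\mathrm{Rep}(\Phi,\mathsf{Tr})$ and $\mathrm{FinRep}(\Phi,\mathsf{Tr})$ are in PTime.*

*Proof.* By Propositions 3.1 and 3.3, we may assume that $\mathsf{Self}\in\Phi$. We omit the subscript $r$. If all successor sets of a typed repair are finite, then:

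- (a) $X\to X$ implies $r\in S(X)$.

Indeed, an infinite walk through elements of type $X$ stays in one successor set. It repeats an element, which then has a loop.

*Case $Q\notin\Phi$.* Theorem 3.2 handles $\mathrm{Rep}$. A finite typed repair requires (a) and transitivity of $\to$. If both hold, we obtain one by replacing $r^{\mathcal I}$ with $\bigcup_{X\to Y}X\times Y$.

*Case $Q\in\Phi$ and $I\notin\Phi$.* We give conditions that are necessary for a typed repair and sufficient for a finite one. Condition (a) is necessary, and so is:

- (b) $X\to Y$ implies $d(Y,W)\le d(X,W)$ for all $W$.

By (b), $\to$ is transitive, and types in the same strongly connected component $C$ have the same function $d(X,\cdot)$.

Suppose that $C$ contains an edge. By Lemma 2.6, in a typed repair $r$ is an equivalence relation on the elements with types in $C$. Call its classes *$C$-clusters*. Each has $c_X=d(X,X)$ elements of every type $X\in C$. If $C=\{X\}$ contains no edge, let the clusters be singletons and put $c_X=1$. Successor sets are unions of clusters, so:

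- (c) for every $W$ and $C$ there is an integer $m(W,C)$ with $d(W,X)=m(W,C)\,c_X$ for all $X\in C$.

A component containing a nominal type has only one cluster. Hence:

- (d) if $X$ lies in such a component, then $d_s(W,X)\le c_X$ for all role names $s$ and types $W$, and $d_s(X,X)<c_X$ unless $s\in S(X)$.

Now assume (a)–(d). Take one cluster for each component containing a nominal type, and an ordered list of $|\Delta^{\mathcal I}|$ clusters for each other component. Join an element of type $W$ to its own cluster if $W\to W$, and to the first $m(W,C)$ clusters of each other component $C$. This gives the right degrees and loops.

To check transitivity, consider edges from $x$ to $y$ and from $y$ to $z$. If $x$ and $y$ lie in one component, they lie in one cluster and have the same successors. If $y$ and $z$ lie in one component, they lie in one cluster, and $x$ is joined to all of it. Otherwise the three components are distinct, and (b) gives the edge from $x$ to $z$.

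The other roles can be chosen freely, subject to their out-degrees and loops. This is possible because each type either has at least $|\Delta^{\mathcal I}|$ elements or is covered by (d). ■

## 4 Forcing Two Pairings to Differ

Role axioms, together with prescribed degrees, bound the sizes of unions from above. In this section we use such a bound to force a permutation to be non-trivial. For a partition $F$, let $F(x)$ be the block containing $x$.

**Definition 4.1 (Pairing, Mesh).** A *pairing* of a non-empty set $\Omega$ is a partition into blocks of size 2. A *mesh* on $\Omega$ is a pair $(F,F')$ of partitions, into blocks of sizes 8 and 10 respectively, such that
$$|F(x)\cup F'(x)|\le15\quad\text{for all }x\in\Omega.$$
A *padding* of the mesh is a $(15,15)$-regular relation $\Theta$ on $\Omega$ with $F(x)\cup F'(x)\subseteq\Theta(x)$ for all $x$. ■

**Lemma 4.2.** *No pairing refines both partitions of a mesh.*

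*Proof.* Every non-empty intersection of an $F$-block with an $F'$-block has at least 3 elements. If a pairing refined both partitions, these intersections would have even size, and hence size at least 4. Each $F$-block would then split as $8$ or as $4+4$. All intersections would have size divisible by 4, which is impossible because they partition each $F'$-block of size 10. ■

So if a pairing $E$ refines $F$ and its image under a permutation refines $F'$, then the permutation is not the identity. The next lemma shows that this test can be passed by any non-trivial group element, whatever its order.

**Lemma 4.3.** *There is a set $D$ of 80 elements with the following property. Let a group $H$ act on $H\times D$ by $(g,x)g'=(gg',x)$, and let $1\ne h\in H$. Then $H\times D$ has a pairing $E$ and a mesh $(F,F')$ with a padding such that $E$ refines $F$ and $Eh$ refines $F'$.*

*Proof.* Take two copies of the array
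$$\begin{pmatrix}5&3&0&0\\5&3&0&0\\0&4&4&0\\0&0&3&5\\0&0&3&5\end{pmatrix}$$
and place the indicated number of points in each cell. Let $D$ be the set of points. Rows have 8 points, columns have 10, and non-empty cells have at least 3. Thus the rows and columns form a mesh.

A point in a cell of size $c$ shares a row or a column with $18-c$ points, itself included. Relate it to these points. Then add a $(c-3,c-3)$-regular relation from each non-empty cell to its twin in the other copy. The result is a padding.

In each copy, the cells of odd size form two $2\times2$ squares. Mark one point in each of these cells, obtaining four quadruples in total. Pair the unmarked points within their cells. Extend this to three pairings $E_1,E_2,E_3$ of $D$ by pairing each quadruple along rows, along columns and along diagonals, respectively. Then $E_1$ refines the rows and $E_2$ refines the columns.

The permutations of a four-element set induce all permutations of its three pairings. So for $i\ne j$, some permutation of $D$ carries $(E_1,E_2)$ to $(E_i,E_j)$. It carries our padded mesh to a padded mesh $M_{ij}$ whose two partitions are refined by $E_i$ and $E_j$, respectively.

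The graph on $H$ with edges $\{g,gh\}$ has no loops and has degree at most 2. Choose a proper colouring $\chi:H\to\{1,2,3\}$. On $\{g\}\times D$, use the pairing $E_{\chi(g)}$ and the padded mesh $M_{\chi(g),\chi(gh^{-1})}$. On this set $Eh$ is $E_{\chi(gh^{-1})}$, so both refinements hold. ■

## 5 Undecidability Results

### 5.1 The Case with $I$ and $Q$

We pass from groups to digraphs through systems of regular relations.

**Definition 5.1 (Scheme).** A *scheme* consists of:

- a finite connected simplicial complex of dimension at most 2, with linearly ordered vertices;
- a positive integer *weight* $\omega(u)$ for each vertex $u$;
- positive integer *degrees* $d(u,v)$ and $d(v,u)$ for each edge $\{u,v\}$, satisfying $\omega(u)d(u,v)=\omega(v)d(v,u)$.

Numbers are written in unary. A *solution* assigns a non-empty set $\Omega_u$ to each vertex, and a $(d(u,v),d(v,u))$-regular relation $\rho_{uv}\subseteq\Omega_u\times\Omega_v$ to each edge with $u<v$. For each two-dimensional face $u<v<w$, it must satisfy
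$$\rho_{uv}\circ\rho_{vw}\subseteq\rho_{uw}.$$
By connectedness and double counting, either all $\Omega_u$ are infinite, or $|\Omega_u|/\omega(u)$ is finite and independent of $u$. We call this ratio the *scale* of the solution, taking it to be $\infty$ in the first case. ■

The next lemma turns all the inclusions of a scheme into transitivity of one relation. It uses the face poset and the last-vertex map familiar from simplicial topology.

**Lemma 5.2.** *From a scheme one can compute in polynomial time an integer $\kappa>0$ and a finite digraph $\mathcal I$ without walks of length 3 such that, whenever $\{I,Q\}\subseteq\Phi$:*

1. *a solution of scale $\lambda$ yields a transitive typed repair of $\mathcal I$ with $\kappa\lambda$ elements, in polynomial time if the solution is finite;*
2. *a transitive repair of $\mathcal I$ with $n\le\infty$ elements yields a solution of scale at most $n/\kappa$.*

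*Proof.* Write $\hat\sigma$ for the largest vertex of a non-empty face $\sigma$, and put $d(v,v)=1$.

We first make the vertices recognizable. For each old vertex $v$, add a vertex $v^+>v$ and an edge $\{v,v^+\}$, with
$$d(v,v^+)=k_v,\qquad d(v^+,v)=1,\qquad\omega(v^+)=k_v\,\omega(v).$$
Solutions restrict and extend between the two schemes with no change of scale. The number
$$n_v=\sum_{\sigma\supsetneq\{v\}}d(v,\hat\sigma)$$
is $k_v$ plus a quantity independent of these choices. So we can greedily choose polynomially bounded $k_v\ge2$ that make the $n_v$ pairwise distinct.

For each non-empty face $\sigma$, take a set $X_\sigma$ of $N\omega(\hat\sigma)$ elements, where $N$ is the largest degree. The digraph $\mathcal I$ is the disjoint union of these sets, with the edges
$$B(X_\sigma,X_{\sigma'},d(\hat\sigma,\hat\sigma'))\qquad\text{for all }\sigma\subsetneq\sigma'.$$
These relations are $(d(\hat\sigma,\hat\sigma'),d(\hat\sigma',\hat\sigma))$-regular, and there is no walk of length 3. Put $\kappa=\sum_\sigma\omega(\hat\sigma)$.

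The types of $\mathcal I$ are exactly the sets $X_\sigma$. By regularity, membership in the same $X_\sigma$ is an auto-bisimulation. Conversely, each of these sets is definable in $\mathcal L_{IQ}$:

- For an old vertex $v$, the set $X_{\{v\}}$ consists of the elements with no predecessor and exactly $n_v$ successors.
- A face of positive dimension is determined by its old vertices. These can be read off from the sets $X_{\{v\}}$ in which its elements have predecessors.
- The set $X_{\{v^+\}}$ consists of the elements with no predecessor and a single successor, which lies in $X_{\{v,v^+\}}$.

Consider the first assertion. Let $\rho_{vv}$ be the identity. Take the pairs $(\sigma,x)$ with $x\in\Omega_{\hat\sigma}$, and join $(\sigma,x)$ to $(\sigma',y)$ iff $\sigma\subsetneq\sigma'$ and $\rho_{\hat\sigma\hat\sigma'}(x,y)$. The map $(\sigma,x)\mapsto X_\sigma$ is a typing. Along a chain of three faces, transitivity is trivial if two of the largest vertices coincide. Otherwise it is the inclusion required of a solution.

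Consider the second assertion. By Lemma 2.5, we may assume that the repair is typed. The typing is onto because the complex is connected and $I\in\Phi$. Let $J_\sigma$ be the set of elements of type $X_\sigma$, and let $r_{\sigma,\sigma'}$ be the set of edges from $J_\sigma$ to $J_{\sigma'}$. For $\sigma\subsetneq\sigma'\subsetneq\sigma''$, transitivity gives
$$r_{\sigma,\sigma'}\circ r_{\sigma',\sigma''}\subseteq r_{\sigma,\sigma''}.\tag{1}$$
If $\hat\sigma=\hat\sigma'$ or $\hat\sigma'=\hat\sigma''$, one factor is a bijection and both sides have the same finite out-degree. In that case (1) is an equality.

Put $\Omega_v=J_{\{v\}}$. For each face $\sigma$ of positive dimension, identify $J_\sigma$ with $\Omega_{\hat\sigma}$ along the bijection $r_{\{\hat\sigma\},\sigma}$. Writing faces without braces, define $\rho_{uv}=r_{u,uv}$ for edges $u<v$.

Let $\theta=uvw$ be a face with $u<v<w$. We apply (1) to the six chains ending in $\theta$.

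- The chains $w\subset uw\subset\theta$ and $w\subset vw\subset\theta$ show that $r_{uw,\theta}$ and $r_{vw,\theta}$ are identities.
- The chains $u\subset uw\subset\theta$ and $v\subset vw\subset\theta$ then give $r_{u,\theta}=\rho_{uw}$ and $r_{v,\theta}=\rho_{vw}$.
- The chain $v\subset uv\subset\theta$ gives $r_{uv,\theta}=\rho_{vw}$.
- The chain $u\subset uv\subset\theta$ finally gives $\rho_{uv}\circ\rho_{vw}\subseteq\rho_{uw}$.

Thus we have a solution, and its scale is the size of the typed repair divided by $\kappa$. ■

**Lemma 5.3.** *From a finite presentation of a group $G$ and words $w_1,\dots,w_m$ one can compute in polynomial time a scheme such that:*

1. *a homomorphism $\varphi:G\to H$ with $\varphi(w_i)\ne1$ for all $i$ yields a solution of scale $2|H|$, in polynomial time if $H$ is finite and given by its multiplication table;*
2. *a solution of scale $\lambda$ yields an action of $G$ on $40\lambda$ points in which no $w_i$ acts as the identity.*

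*Proof.* Add a generator $c_i$ and the relator $c_i^{-1}w_i$ for each $i$. Let $K$ be the second barycentric subdivision of the presentation complex, with base vertex $x_0$. It is a connected simplicial complex with fundamental group $G$. Each loop $c_i$ becomes a cycle of length 4, and these cycles meet only in $x_0$. Order the vertices of $K$ arbitrarily. Give them weight 40, and give all edges of $K$ the degrees $(1,1)$.

For each $i$ we attach a gadget to the cycle $x_0x_1x_2x_3$ representing $c_i$. We suppress the index $i$. Add vertices $t<f<f'<e$, smaller than all vertices of $K$, with weights $40,5,4,20$. Add the following edges $uv$ with degrees $(d(u,v),d(v,u))$:

| $tf$ | $tf'$ | $tx_0$ | $fe$ | $f'e$ | $fx_0$ | $f'x_0,\ f'x_3$ | $ex_0,\dots,ex_3$ |
|---|---|---|---|---|---|---|---|
| $(1,8)$ | $(1,10)$ | $(15,15)$ | $(4,1)$ | $(5,1)$ | $(8,1)$ | $(10,1)$ | $(2,1)$ |

These degrees agree with the weights. Add exactly the following two-dimensional faces:
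$$tfx_0,\quad tf'x_0,\quad fex_0,\quad ex_0x_1,\quad ex_1x_2,\quad ex_2x_3,\quad f'ex_3,\quad f'x_3x_0.$$

Consider the first assertion. Choose a spanning tree of $K$ containing the path $x_0x_1x_2x_3$ of every gadget. As in the usual description of the edge-path group [13, Chapter 11], label each oriented edge $(u,v)$ by the element $\gamma(u,v)\in G$ obtained by closing it up through the tree. Words for the labels can be computed in polynomial time by pushing edges to the boundaries of the original cells. We have $\gamma(u,v)\gamma(v,w)=\gamma(u,w)$ on faces. Tree edges have label 1, and $\gamma(x_3,x_0)=w_i$.

Assign $\Omega=H\times D$ to every vertex of $K$, and let $\rho_{uv}$ be the action of $\varphi(\gamma(u,v))$. For each gadget, take $E,F,F',\Theta$ from Lemma 4.3 with $h=\varphi(w_i)$. Put
$$\Omega_t=\Omega,\qquad\Omega_f=F,\qquad\Omega_{f'}=F',\qquad\Omega_e=E.$$
Define the relations as follows.

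- The relations $\rho_{tf}$ and $\rho_{tf'}$ send a point to its block, and $\rho_{tx_0}=\Theta$.
- The relations $\rho_{fx_0}$, $\rho_{f'x_0}$ and $\rho_{ex_j}$ relate a block to its points.
- The relation $\rho_{fe}$ relates a block to the pairs contained in it.
- For $Y\in F'$, let $\rho_{f'e}(Y)=\{P\in E\mid Ph\subseteq Y\}$ and $\rho_{f'x_3}(Y)=Yh^{-1}$.

The degrees are correct because $E$ refines $F$ and $Eh$ refines $F'$. The two faces containing $t$ are satisfied because $\Theta$ is a padding. On the other six faces, the inclusions are equalities by definition. The scale is $80|H|/40=2|H|$.

Consider the second assertion. On $K$, all $\rho_{uv}$ are bijections, so the inclusions for faces of $K$ are equalities. Put $\rho_{vu}=\rho_{uv}^{-1}$. Composition along edge paths is then invariant under homotopy. This defines a right action of $G$ on $\Omega_{x_0}$, in which $w_i$ acts by transport around its cycle.

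Fix a gadget. If $u\in\{f,f',e\}$ is adjacent to $x_j$, the successor sets of $\rho_{ux_j}$ form a partition of $\Omega_{x_j}$, which we call its *$u$-partition*. Let $F$, $F'$ and $E$ be the $f$-, $f'$- and $e$-partitions of $\Omega_{x_0}$.

We claim that $(F,F')$ is a mesh. Let $x\in\Omega_{x_0}$ have the predecessors $y\in\Omega_f$ and $y'\in\Omega_{f'}$. In $\Omega_t$, the 8 predecessors of $y$ and the 10 predecessors of $y'$ are among the 15 predecessors of $x$. So $y$ and $y'$ have a common predecessor. Its 15 successors in $\Omega_{x_0}$ include $F(x)\cup F'(x)$, which proves the claim.

The face $fex_0$ shows that $E$ refines $F$. The faces $ex_{j-1}x_j$ show that transport along $x_0x_1x_2x_3$ carries $E$ to the $e$-partition of $\Omega_{x_3}$, since corresponding blocks have the same finite size. By the face $f'ex_3$, this partition refines the $f'$-partition of $\Omega_{x_3}$. By the face $f'x_3x_0$, transport along $x_3x_0$ carries the latter to $F'$. Hence $Ew_i$ refines $F'$. By Lemma 4.2, $w_i$ does not act as the identity. ■

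**Theorem 5.4.** *If $\{I,Q\}\subseteq\Phi$, then $\mathrm{Rep}(\Phi,\mathsf{Tr})$ is $\Pi^0_1$-complete and $\mathrm{FinRep}(\Phi,\mathsf{Tr})$ is undecidable. Both statements hold already for digraphs without walks of length 3.*

*Proof.* Given $G$ and $w$, apply Lemma 5.3 with $m=1$, and then Lemma 5.2. The resulting digraph has a repair iff $w\ne1$ in $G$. It has a finite repair iff $w\ne1$ in some finite quotient of $G$. Now use Theorem 2.7. ■

The bound on walks is optimal, since a digraph without walks of length 2 is transitive. It also lets us extend the theorem to every inverse-free RBox with a chain axiom.

**Theorem 5.5.** *Let $\{I,Q\}\subseteq\Phi$, and let $\mathcal R$ be an inverse-free RBox. If $\mathcal R$ contains a chain axiom, then $\mathrm{Rep}(\Phi,\mathcal R)$ is $\Pi^0_1$-complete and $\mathrm{FinRep}(\Phi,\mathcal R)$ is undecidable. Otherwise both problems are in PTime.*

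*Proof.* The last statement is Proposition 3.4. Suppose that $\mathcal R$ contains $r_1\circ\dots\circ r_k\sqsubseteq s$ with $k\ge2$, where the names need not be distinct.

Let $\mathcal I$ be a finite digraph without walks of length 3. Define $\mathcal I'$ by interpreting every role name of $\mathcal R$ as the reflexive closure of $r^{\mathcal I}$. Adding a loop at every element does not change which equivalence relations are auto-bisimulations, so $\mathcal I$ and $\mathcal I'$ have the same types. We convert typed repairs in both directions without changing their domains. The result then follows from Theorem 5.4.

Take a transitive typed repair of $\mathcal I$. It has no loops, because $\mathcal I$ has no edges inside a type. Interpret every role name as its reflexive closure. The result is typed for $\mathcal I'$. It validates $\mathcal R$ because all role names denote the same preorder.

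Conversely, take a typed repair of $\mathcal I'$ w.r.t. $\mathcal R$. Call a type *inner* if its elements have both predecessors and successors in $\mathcal I$. No edge of $\mathcal I$ joins two inner types. Write $q|_{XY}$ for the part of a role $q$ going from type $X$ to type $Y$. Each $q|_{YY}$ is a permutation. For $X\to_rY$ in $\mathcal I$, define the edges of a new digraph from type $X$ to type $Y$ to be
$$\begin{cases}
r_1|_{XY}\circ r_2|_{YY}\circ\dots\circ r_{k-1}|_{YY}&\text{if }Y\text{ is inner},\\
r_k|_{XY}&\text{if }X\text{ is inner},\\
s|_{XY}&\text{otherwise.}
\end{cases}$$
This digraph is typed for $\mathcal I$. In a walk of length 2, the middle type is inner and the two end types are distinct and not inner. The chain axiom therefore gives an $s$-edge between the endpoints, and this is an edge of the new digraph. Hence the digraph is transitive. ■

### 5.2 The Remaining Cases with $Q$ or $\mathsf{Self}$

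The RBox is now part of the input, so it can contain the presentation. Given $G$ and $w$, introduce role names $a$ and $\bar a$, called *letters*, for each generator and its inverse, with $\bar{\bar a}=a$. Words are read as compositions of letters, and $\bar w$ is the formal inverse of $w$. We use no concept or individual names.

**Theorem 5.6.** *If $Q\in\Phi$ and $\mathsf{Self}\notin\Phi$, then $\mathrm{Rep}(\Phi)$ is $\Pi^0_1$-complete and $\mathrm{FinRep}(\Phi)$ is undecidable.*

*Proof.* Let $\mathcal I$ have a domain $X$ of 15 elements. Interpret each letter as $B(X,X,1)$. Interpret further role names $n,e,f,f',t$ as $B(X,X,d)$ with $d=1,2,8,10,15$, respectively. There is a single type.

Let $\mathcal R$ say that $n,e,f,f'$ are reflexive and transitive. For all letters $a$ and relators $u$, let it also contain
$$a\circ\bar a\sqsubseteq n,\qquad u\sqsubseteq n,\qquad f\sqsubseteq t,\qquad f'\sqsubseteq t,\qquad e\sqsubseteq f,\qquad \bar w\circ e\circ w\sqsubseteq f'.$$

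In a typed repair, $n$ is the identity and the letters define an action of $G$. By Lemma 2.6, $e,f,f'$ define partitions $E,F,F'$. The role $t$ makes $(F,F')$ a mesh. The last two axioms say that $E$ refines $F$ and $Ew$ refines $F'$. By Lemma 4.2, $w$ acts non-trivially.

Conversely, if $w\ne1$ in a quotient $H$ of $G$, then Lemma 4.3 gives a typed repair on $H\times D$, with $t$ interpreted as the padding. Both directions preserve finiteness, so Theorem 2.7 applies. ■

**Theorem 5.7.** *If $\mathsf{Self}\in\Phi$, then $\mathrm{FinRep}(\Phi)$ is undecidable. If, in addition, $I\in\Phi$ or $Q\in\Phi$, then $\mathrm{Rep}(\Phi)$ is $\Pi^0_1$-complete.*

*Proof.* Let $\mathcal I$ have domain $\mathbb Z_2\times\mathbb Z_2$. Each letter flips the second coordinate. The role $n$ relates elements with equal first coordinates, and $t$ relates elements with different first coordinates. There is a single type, and only $n$ has loops.

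For all letters $a$ and relators $u$, let $\mathcal R$ contain
$$\varepsilon\sqsubseteq n,\qquad n\circ n\sqsubseteq n,\qquad a\circ n\circ\bar a\sqsubseteq n,\qquad u\sqsubseteq n,\qquad w\circ n\sqsubseteq t.$$
If $I\in\Phi$, add $n^-\sqsubseteq n$.

Suppose that $w\ne1$ in a quotient $H$ of $G$. On $H\times\mathbb Z_2$, let the letter $a$ send $(g,i)$ to $(ga,i+1)$. Let $(g,i)$ have the $n$-successors $\{g\}\times\mathbb Z_2$ and the $t$-successors $\{gw\}\times\mathbb Z_2$. This is a typed repair, and it is finite if $H$ is.

Conversely, take a typed repair, and assume that it is finite or that $\Phi$ contains $I$ or $Q$. Call a non-empty set $C$ *final* if $n(x)=C$ for all $x\in C$. Distinct final sets are disjoint. Every $n(x)$ contains a final set. Indeed, if $I\in\Phi$, then $n$ is an equivalence relation. Otherwise $n(x)$ is finite, and a smallest set $n(y)$ with $y\in n(x)$ is final.

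Let $C$ be final and let $a$ be a letter. We claim that all $a$-successors of elements of $C$ lie in one final set. Choose $x\in C$, an $a$-successor $y$ of $x$, and a final set $C'\subseteq n(y)$. Choose $y'\in C'$ and an $\bar a$-successor $z$ of $y'$. The axiom $a\circ n\circ\bar a\sqsubseteq n$ gives $z\in C$, so $n(z)=C$. Every $a$-successor of an element of $C$ is therefore reached from $y'$ along $\bar a\circ n\circ a$. It lies in $n(y')=C'$, which proves the claim.

Write $Ca=C'$. A walk labelled by a word $v$ and starting in $C$ ends in $Cv$, and such walks exist. The axioms give $Ca\bar a=C$, and $Cu=C$ for every relator $u$. Thus $G$ acts on the final sets.

If $Cw=C$, then every $x\in C$ has a walk back to itself labelled $w\circ n$. This gives a $t$-loop, contrary to the typing. So $w$ acts non-trivially, and it does so on a finite set if the repair is finite. Theorem 2.7 now gives both statements. ■

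Proposition 3.1 and Theorems 3.2, 5.6 and 5.7 complete Table 1.

**Corollary 5.8.** *The problem $\mathrm{Rep}(\Phi)$ is in PTime if $Q\notin\Phi$ and $\{I,\mathsf{Self}\}\not\subseteq\Phi$, and is $\Pi^0_1$-complete otherwise. The problem $\mathrm{FinRep}(\Phi)$ is in PTime if $\Phi\subseteq\{I,O,U\}$, and is undecidable otherwise.*

## 6 Applications

### 6.1 The Size of Repairs

**Corollary 6.1.** *Let $\{I,Q\}\subseteq\Phi$. Some finite digraph has a transitive repair but no finite one. Among finite digraphs that have a finite transitive repair, the least size of such a repair has no computable bound in the size of the digraph.*

*Proof.* If the first statement failed, $\mathrm{FinRep}(\Phi,\mathsf{Tr})$ on digraphs would be both recursively enumerable and in $\Pi^0_1$, and hence decidable. If the second failed, it could be decided by exhaustive search. Both conclusions contradict Theorem 5.4. ■

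### 6.2 Minimizing Models of an RBox

Suppose that a finite model of an RBox is already known, and that we want a smallest bisimilar model. For $\Phi\subseteq\{I,O,U\}$, the quotient solves this problem, provided that $U\in\Phi$ or all elements are reachable from named ones [6]. With $I$ and $Q$, even approximation is hard.

We use a theorem of Wrochna and Živný [15]: for every fixed $k\ge4$, it is NP-hard to distinguish $k$-colourable graphs from graphs that are not $\big(\binom{k}{\lfloor k/2\rfloor}-1\big)$-colourable.

**Theorem 6.2.** *Let $\{I,Q\}\subseteq\Phi$, and let $c\ge1$ be an integer. Given a finite strict partial order, it is NP-hard to approximate within the factor $c$ the least size of a transitive digraph $\mathcal L_\Phi$-bisimilar to it. This holds already for orders with no chain of four elements.*

*Proof.* Fix a prime $p>80c$ with $p^{80c}<\binom{p}{\lfloor p/2\rfloor}$. Given a graph with vertex set $V$, let $G$ be the elementary abelian $p$-group with basis $V$, presented by powers and commutators. Take one word $uv^{-1}$ for each edge $\{u,v\}$. Lemmas 5.3 and 5.2 give a digraph $\mathcal I$ and an integer $\kappa$.

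Choose the least $\ell$ with $p^\ell\ge|V|$. An injection $V\to\mathbb Z_p^\ell$ extends to a homomorphism that sends none of the words to the identity. From it, the two lemmas construct in polynomial time a finite transitive typed repair $\mathcal J$ of $\mathcal I$. It has no walk of length 3, so it is a strict partial order of the required height. Since its typing is onto, a digraph is bisimilar to $\mathcal J$ iff it is bisimilar to $\mathcal I$. The reduction outputs $\mathcal J$.

If the graph is $p$-colourable, we can use a homomorphism to $\mathbb Z_p$ instead. This gives a transitive repair with $2\kappa p$ elements.

Conversely, suppose that some transitive repair has at most $2c\kappa p$ elements. Then $G$ acts on at most $80cp<p^2$ points, with adjacent vertices acting differently. Every orbit has size $1$ or $p$, and at most $80c$ orbits have size $p$. On each of these, $G$ acts through a group of order $p$. Hence $G$ induces at most $p^{80c}$ permutations. Colouring each vertex by its permutation gives a proper colouring with fewer than $\binom{p}{\lfloor p/2\rfloor}$ colours.

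An approximation within the factor $c$ would therefore distinguish the two cases of [15]. ■

## 7 Conclusions

We have studied whether a finite interpretation is bisimilar to a model of an RBox in the logics $\mathcal L_\Phi$ of [6]. The main results are as follows.

- For one transitivity axiom, both the finite and the unrestricted problem are undecidable exactly when the logic has inverse roles and number restrictions. Otherwise they are polynomial.
- In the logics with these two features, a fixed inverse-free RBox gives decidable problems exactly when it has no chain axiom.
- With the RBox in the input, finite repair is decidable exactly for $\Phi\subseteq\{I,O,U\}$. These are the logics covered by the RBox preservation theorem of [6], so in the others no terminating algorithm can replace the least r-extension by a procedure that returns a finite repair whenever one exists. Unrestricted repair is decidable in exactly four more logics.
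- With inverse roles and number restrictions, minimization among transitive interpretations is NP-hard to approximate within any constant factor.

We have not classified fixed RBoxes that contain inverse roles. For logics lacking $I$ or $Q$, our undecidability proofs let the RBox vary, and the classification of fixed RBoxes remains open there too.

## References

1. M. Baldoni, L. Giordano, A. Martelli. A tableau calculus for multimodal logics and some (un)decidability results. *TABLEAUX*, 1998.
2. B. Bednarczyk, E. Kieroński, P. Witkowski. Completing the picture: complexity of graded modal logics with converse. *Theory and Practice of Logic Programming* 21(4):493–520, 2021.
3. M.R. Bridson, H. Wilton. The triviality problem for profinite completions. *Inventiones Mathematicae* 202, 2015. arXiv:1401.2273.
4. E. Csóka. An undecidability result on limits of sparse graphs. *Electronic Journal of Combinatorics* 19(2), P21, 2012.
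5. G. Cui, J. Dickerson, N. Durvasula, W. Gasarch, E. Metz, J. Prinz, N. Raman, D. Smolyak, S.H. Yoo. The muffin problem. arXiv:1709.02452.
6. A.R. Divroodi, L.A. Nguyen. On bisimulations for description logics. arXiv:1104.1964.
7. M. Funk, J.C. Jung, T. Voellmer. Bounded fitting for expressive description logics. arXiv:2605.07452.
8. V. Gutiérrez-Basulto, Y. Ibáñez-García, J.C. Jung. Number restrictions on transitive roles in description logics with nominals. *AAAI*, 2017.
9. R. Hirsch, M. Jackson. Undecidability of representability as binary relations. *Journal of Symbolic Logic* 77(4), 2012.
10. I. Horrocks, U. Sattler, S. Tobies. Practical reasoning for expressive description logics. *LPAR*, 1999. arXiv:cs/0005014.
11. Y. Kazakov, U. Sattler, E. Zolin. How many legs do I have? Non-simple roles in number restrictions revisited. *LPAR*, pages 303–317, 2007.
12. M. Otto. Canonization for two variables and puzzles on the square. *Annals of Pure and Applied Logic* 85, 1997.
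13. J.J. Rotman. *An Introduction to the Theory of Groups*. 4th edition, Springer, 1995.
14. A.M. Slobodskoi. Undecidability of the universal theory of finite groups. *Algebra i Logika* 20, 1981.
15. M. Wrochna, S. Živný. Improved hardness for $H$-colourings of $G$-colourable graphs. *SODA*, 2020.
16. E. Zolin. Undecidability of the transitive graded modal logic with converse. *Journal of Logic and Computation* 27(5), 2017.
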